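# Tight convergence rates for zeroth-order Kronecker optimization with directional updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** KronZO trains language models from loss values alone. It draws $q$ Kronecker-structured perturbations, keeps the one that most reduces the batch loss, and tests the step against a history of $h$ losses. Its convergence theorem covers only $q=1$ with the test removed. We analyze both mechanisms. Without the test, we prove a convergence bound for every $q$, refresh period and number of layers, at a fixed batch size. Selection divides the dimension $d$ by $\log q$, and the leading term is of order $\sqrt{d/(T\log q)}$ after $T$ iterations, until the gain saturates. For one layer, a lower bound valid for every constant step size matches the whole bound up to universal constants. With the test, and under additional regularity, the rate $T^{-1/2}$ holds for a trimmed loss. The mean squared gradient of the true loss then tends, in the worst case, to exactly $\sigma^2/(2h+1)$. A sliding history of length of order $T^{1/4}$ removes this error.

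**Keywords:** Zeroth-order optimization; Kronecker factorization; best-of-$q$ selection; nonconvex stochastic optimization; lower bounds

## 1 Introduction

Zeroth-order (ZO) methods train language models without storing the activations needed for back-propagation [13]. Allaire et al. [1] introduced KronZO for pretraining. Most of the loss improvement they report comes from its *directional update*, which selects the best of $q$ candidate steps and then applies a history test.

Their convergence theorem omits both operations. The difficulty is that the same noisy batch generates the candidates and ranks them, so the selected step is biased. The history test also couples each step to earlier batches.

We give an analysis of KronZO that

- proves convergence of best-of-$q$ selection for every $q$, with a speed-up of order $\log q$ (Theorem 1);
- shows that this rate is tight in all of its parameters, for one layer (Theorem 2);
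- identifies the objective minimized by the complete algorithm, with a convergence rate and the exact worst-case error caused by the history test (Theorem 3 and Corollary 1).

The main tool is a convexity inequality that bounds the squared selection bias by the suboptimality of the selected candidate (Lemma 1). This shows that the bias costs no more than the variance.

### Related work

Ghadimi and Lan [8] proved the rate $\sqrt{d/T}$ for ZO-SGD with one dense Gaussian direction. Xia and Yuan [15] give a corresponding oracle lower bound, which does not describe the effect of selection. The lazy refresh of one factor comes from LoZO [6], whose rate is $\sqrt{db/T}+d\nu/T$ for an $m\times n$ layer, rank $r$ and $b=n/r$. The analysis in [1] adapts that of LoZO and treats the same case of one direction.

The closest stochastic guarantees for choosing among trial points are those of Boucherouite et al. [3] and Chayti et al. [5]. They use one direction per iteration, and their batch size grows with the target accuracy. Ye [16] combines many ranked directions and assumes that stochastic gradient norms stay away from zero. Greedy perturbations were proposed for fine-tuning in [10]. We know of no earlier convergence rate for the directional update with $q>1$.

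Several ingredients have precedents. The logarithmic gain from the best of $q$ Gaussian samples is classical for evolution strategies [2]. Exact selection from a rotation-invariant codebook is known to be unbiased after rescaling [12]. Lemma 1 handles *inexact* selection by an approximate-subgradient argument in the spirit of Brøndsted and Rockafellar [4]. Finally, first-order methods that select samples by their loss optimize rank-weighted objectives [11, 14]. In KronZO, the losses being compared are computed at different iterates.

## 2 Preliminaries

### 2.1 Notation

We minimize $\mathcal L(\theta)=\mathbb E_\xi[\mathcal L(\theta;\xi)]$ over the weights $\theta\in\mathbb R^d$ of a model with $N$ layers. In layer $l$, the Kronecker factors $A^l$ and $B^l$ have $a_l$ and $b_l$ entries, so $d=\sum_l a_lb_l$. Set

$$
b=\max\Big\{b_1,\dots,b_N,\big(\textstyle\sum_l a_l\big)^{1/2}\Big\},\qquad
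\mu=\mathbb E\max_{1\le i\le q}g_i^2,\qquad D=d+\mu b,
$$

where the $g_i$ are independent standard normal variables. It is standard that $\mu\ge1$, with equality for $q=1$, and that $\mu$ is within universal factors of $\log(2q)$.

Sets of matrices are treated as vectors with the Euclidean norm. For a random vector $X$, we write $|X|_r=(\mathbb E\|X\|^r)^{1/r}$. The letters $c,C$ denote positive universal constants that may change between lines, and $C_r$ depends only on $r$.

### 2.2 Kronecker perturbations

Given $\mathbf B=\{B^l\}$, let $\Phi$ be the linear map $\mathbf A\mapsto\{A^l\otimes B^l\}$. Then

$$
\lambda:=\|\Phi\|_{\rm op}^2=\max_l\|B^l\|^2,\qquad \|\Phi\|_F^2=\sum_l a_l\|B^l\|^2 .
$$

The adjoint $\Phi^\top$ takes the inner product of each block of layer $l$ with $B^l$. When $\mathbf B$ is standard Gaussian, $\mathbb E[\Phi\Phi^\top]=I_d$.

## 3 ZO Kronecker optimization (KronZO)

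We restate [1, Algorithm 2]. Fix a step size $\alpha>0$, a smoothing parameter $\epsilon>0$ and a refresh period $\nu\ge1$. All draws are independent, and all factors are standard Gaussian.

### Parameters update

Iteration $t=0,\dots,T-1$ proceeds as follows.

1. If $\nu$ divides $t$, draw a new $\mathbf B$. Denote the current map by $\Phi_t$.
2. Draw a batch $\xi_t$ and factors $\mathbf A_1,\dots,\mathbf A_q$. Set
$$
\mathbf Z_i=\Phi_t\mathbf A_i,\qquad c_i=\frac{\mathcal L(\theta_t+\epsilon\mathbf Z_i;\xi_t)-\mathcal L(\theta_t-\epsilon\mathbf Z_i;\xi_t)}{2\epsilon}.
$$
The null step is represented by $\mathbf A_0=0$, $\mathbf Z_0=0$ and $c_0=0$.
3. Let $J$ be the first minimizer of $\mathcal L(\theta_t-\alpha c_i\mathbf Z_i;\xi_t)$ over $0\le i\le q$. Set $s_t=-\alpha c_J\mathbf Z_J$ and $\ell_t=\mathcal L(\theta_t+s_t;\xi_t)$.
4. Set $\theta_{t+1}=\theta_t+s_t$ if $\ell_t\le\tau_t$, and $\theta_{t+1}=\theta_t$ otherwise.

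The test is *off* when $\tau_t\equiv+\infty$. All our results also hold if the null step is excluded from the minimization. That variant, with $q=1$ and the test off, is the recursion analyzed in [1].

### History test

The threshold $\tau_t$ is the largest entry of a history of $h$ losses. We set $\tau_0=+\infty$ and keep every loss until the history is full. The pseudocode in [1] admits two readings, and we treat both.

- **Sliding rule** (Line 16). The history holds the last $h$ losses.
- **Overwrite rule** (Line 19). The new loss replaces the largest entry. By induction, for $t\ge h$, the threshold is the larger of $\ell_{t-1}$ and the $(h-1)$-th smallest of $\ell_0,\dots,\ell_{t-2}$. For $h=1$, it is $\ell_{t-1}$.

## 4 Convergence results

**Assumption 1.** We have $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, and the following hold.

1. **Smoothness.** Each $\nabla\mathcal L(\cdot;\xi)$ is $L_\xi$-Lipschitz, with $\mathbb E L_\xi^2\le L^2$.
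2. **Unbiasedness and bounded variance.** For all $\theta$, $\mathbb E\nabla\mathcal L(\theta;\xi)=\nabla\mathcal L(\theta)$ and $\mathbb E\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

The assumption displayed in [1] mentions only the mean gradient, but Lemmas 4 and 6 there apply it to every batch. Uniform batchwise smoothness is also assumed in [6]. Our condition is weaker than that.

For $T=K\nu$, define

$$
G_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal L(\theta_{k\nu})\|^2,\qquad
\mathcal R_T=\sqrt{\frac{L\Delta\sigma^2}{T}\Big(\frac d\mu+b\Big)}+\frac{L\Delta}{T}\Big(\frac d\mu+\nu b\Big).
$$

**Theorem 1.** *Let Assumption 1 hold and let the test be off. There are universal constants $\bar c,C>0$ such that, for all $q,\nu,K\ge1$, the step condition*

$$
0<\alpha\le\frac{\bar c}{L(d+\nu\mu b)}
$$

*implies*

$$
G_K\le\frac{8\Delta}{\alpha\mu T}+C\alpha LD\Big(\sigma^2+\frac{\epsilon^2}{\mu\alpha^2}\Big).\tag{1}
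$$

*In particular, $G_K\le C\mathcal R_T$ when*

$$
\alpha=\min\Big\{\frac{\bar c}{L(d+\nu\mu b)},\sqrt{\frac{\Delta}{\mu TLD\sigma^2}}\Big\},\qquad \epsilon^2\le\frac{\Delta}{LDT}.
$$

Selection therefore divides the dimension by a factor of order $\log q$, until $\mu$ reaches $d/b$. The refresh period does not enter the leading term, and every $\nu\le d/(\mu b)$ gives the same order of convergence.

**Theorem 2.** *Consider one layer with $a:=a_1\le b_1^2$, so that $b=b_1$, and let the test be off. Fix any $L,\Delta,\alpha,\epsilon>0$, $\sigma\ge0$ and $q,\nu,K\ge1$. Set*

$$
T_0=\max\{\nu b,\ d/\mu,\ 1/(2\alpha L\mu)\}.
$$

*(i) There is a noiseless instance satisfying Assumption 1 for which $G_K\ge L\Delta\min\{1,T_0/T\}$.*

*(ii) There is an instance satisfying Assumption 1 for which $G_K\ge c\min\{L\Delta,\mathcal R_T\}$.*

The initial point already satisfies $\|\nabla\mathcal L(\theta_0)\|^2\le2L\Delta$. Thus, in this setting, the worst-case rate of optimally tuned KronZO is exactly of order $\min\{L\Delta,\mathcal R_T\}$.

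**Comparison with [1, Theorem 1].** That theorem needs a correction before it can be compared with ours. Its left-hand side is $\beta bG_K$, with $\beta$ close to $1/4$ for small $\alpha$. For $\sigma=0$ and $\epsilon\to0$, it would give $G_K\le\Delta/(\beta b\alpha T)$. This contradicts Theorem 2(i) when $\beta b>2$ and $T\ge T_0$.

The extra factor $b$ comes from writing the subspace gradient as $\nabla\mathcal L\otimes B$. The correct expression is $\Phi^\top\nabla\mathcal L$, whose mean square is $\|\nabla\mathcal L\|^2$. Table 1 shows the rate that remains after this factor is deleted.

**Table 1:** Rates for $L=\Delta=\sigma=1$, up to constants.

| Result | Update | Mean squared gradient |
|---|---|---|
| [1] after correction, and [6] | one structured direction | $\sqrt{db/T}+d\nu/T$ |
| [8] | one dense direction | $\sqrt{d/T}+d/T$ |
| Theorems 1 and 2 | best of $q$ structured directions | $\sqrt{(d/\mu+b)/T}+(d/\mu+\nu b)/T$ |

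We now turn the test on. Its effect depends on the distribution of the loss values, which Assumption 1 does not control.

**Assumption 2.** For all $\theta$ and $\xi$, we have $L_\xi\le L$, $\|\nabla\mathcal L(\theta;\xi)\|\le M$ and $\mathcal L(\theta;\xi)\ge0$. For every $\theta$, the variable $\mathcal L(\theta;\xi)$ has a density bounded by $\rho$.

The density condition can be enforced by adding to each batch loss an independent offset, uniform on $[0,1/\rho]$. This changes neither the gradients nor the selection in Step 3.

Set $\hat L=L+\rho M^2$. For independent batches $\xi^0,\dots,\xi^h$, define the *trimmed loss*

$$
\mathcal L_h(\theta)=\frac1h\,\mathbb E\Big[\sum_{j=0}^h\mathcal L(\theta;\xi^j)-\max_{0\le j\le h}\mathcal L(\theta;\xi^j)\Big].
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Take $\alpha=\alpha_0T^{-1/2}$ with $\alpha_0>0$ fixed, and $0<\epsilon\le\alpha M$. Define $\phi$ and $\bar h$ as follows.*

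*(a) For the sliding rule with fixed $h$, let $\phi=\mathcal L_h$ and $\bar h=h+\nu$.*

*(b) For the overwrite rule with fixed $h$, let $\phi=\mathcal L_1$ and $\bar h=h+\nu$.*

*(c) For the sliding rule with $h\ge(\alpha\hat LD)^{-1/2}$, let $\phi=\mathcal L$ and $\bar h=\nu$.*

*Then, for all sufficiently large $T$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\phi(\theta_t)\|^2\le C\Big(\frac{\mathcal L(\theta_0)}{\alpha\mu T}+\alpha\bar h\hat LDM^2\Big).\tag{2}
$$

With the best $\alpha_0$, the right-hand side is of order $M\sqrt{\bar h\hat L\mathcal L(\theta_0)(d/\mu+b)/T}$. The complete algorithm thus keeps the dependence on $d$, $q$ and $T$ of Theorem 1. With a fixed history, however, it solves a different problem.

**Corollary 1.** *In case (a) of Theorem 3,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\sigma^2}{2h+1},
$$

*and there is an instance for which the limit exists and equals this bound. In case (b), the same statement holds with $\sigma^2/3$, for every fixed $h$.*

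All proofs are in the Appendix.

## 5 Conclusion and future work

Best-of-$q$ selection converges at a fixed batch size, and its worst-case gain is logarithmic in $q$. The lasting bias of the directional update comes from the history test.

### Practical takeaways

**Account for the factor $\mu$.** To first order, selection multiplies the mean step by $\mu$. Comparisons with averaging should tune the two step sizes separately.

**Averaging has the better worst case.** It attains $\mathcal R_T$ with $q$ in place of $\mu$ (Remark 1).

**Use a long sliding history.** Lengthening the history does not reduce the limiting error of the overwrite rule.

### Limitations and future work

The gain $\mu$ is measured in iterations and batches. Each iteration costs $3q+1$ forward passes, so selection does not improve on ZO-SGD in forward-pass complexity. Theorem 2 concerns KronZO with a constant step size and is not an oracle lower bound. Theorem 3 needs Assumption 2 and large $T$, and we do not claim that its factor $\bar h\hat LM^2$ is sharp. We report no experiments.

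## 6 Appendix

We first bound the bias of one step. We then prove Theorems 1 and 2, and finally treat the history test.

### 6.1 Approximate unbiasedness of the directional update

**Lemma 1 (Selection bias).** *Let $\mathbf A_1,\dots,\mathbf A_q$ be independent standard Gaussian vectors and $\mathbf A_0=0$. Fix a vector $y$, and set $u_i=\langle y,\mathbf A_i\rangle$ and $u_*=\max_i|u_i|$. For any random index $J$ and square-integrable random scalar $v$, define*

$$R=u_*^2-u_J^2+(v-u_J)^2.$$

*Then*

$$\big\|\mathbb E[v\mathbf A_J]-\mu y\big\|^2\le\mu\,\mathbb ER.$$

**Proof.** For every deterministic vector $z$,

$$
2v\langle y+z,\mathbf A_J\rangle-v^2\le\max_i\langle y+z,\mathbf A_i\rangle^2.
$$

The left side equals $u_*^2-R+2\langle z,v\mathbf A_J\rangle$. The right side has mean $\mu\|y+z\|^2$, and $\mathbb Eu_*^2=\mu\|y\|^2$. Taking expectations gives

$$
2\langle z,\mathbb E[v\mathbf A_J]-\mu y\rangle-\mu\|z\|^2\le\mathbb ER.
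$$

Choose $z=(\mathbb E[v\mathbf A_J]-\mu y)/\mu$. □

Define the following functions of $\mathbf B$:

$$
S=\|\Phi\|_F^2+\mu\lambda,\qquad \eta=\alpha LS,\qquad \kappa=\alpha\mu L\lambda.
$$

**Lemma 2 (Gaussian moments).** *Let $r\ge1$.*

*(i) For every fixed matrix $\Psi$, $\big|\max_i\|\Psi\mathbf A_i\|^2\big|_r\le C_r(\|\Psi\|_F^2+\mu\|\Psi\|_{\rm op}^2)$.*

*(ii) Every nonnegative quadratic form $Y$ in $\mathbf B$ satisfies $|Y|_r\le C_r\mathbb EY$. Moreover, $\mathbb Ee^{\lambda/4}\le e^{3b/2}$, $|\lambda|_r\le C_rb$ and $|S|_r\le C_rD$.*

**Proof.** Gaussian concentration gives

$$
\mathbb P\big(\|\Psi\mathbf A_i\|>\|\Psi\|_F+\|\Psi\|_{\rm op}\sqrt{2x}\big)\le e^{-x}.
$$

A union bound and $\log(2q)\le C\mu$ prove (i).

A nonnegative Gaussian quadratic form is a nonnegative combination of $\chi_1^2$ variables, so Minkowski's inequality proves the first claim in (ii). Since $N\le\sum_la_l\le b^2$,

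$$
\mathbb Ee^{\lambda/4}\le\sum_l2^{b_l/2}\le b^22^{b/2}\le e^{3b/2}.
$$

This bounds the moments of $\lambda$. The bound on $S$ follows because $\mathbb E\|\Phi\|_F^2=d$. □

Set $\delta=\epsilon/\alpha$ and

$$
V(\theta)=\mathbb E_\xi\|\Phi^\top\nabla\mathcal L(\theta;\xi)\|^2,\qquad
U(\theta)=\eta\Big(V(\theta)+(1+\eta)^2\frac{\delta^2}{\mu}\Big).
$$

**Lemma 3 (One step).** *Fix $\theta$ and $\mathbf B$, and let $s$ be the step selected in Step 3. Under Assumption 1,*

$$
\mathbb E_{\mathbf A}s=-\alpha\mu\,\Phi\big(\Phi^\top\nabla\mathcal L(\theta;\xi)+w_\xi\big),
$$

*where $(\mathbb E_\xi\|w_\xi\|)^2\le CU(\theta)$. Moreover, $L\,\mathbb E_{\mathbf A,\xi}\|s\|^2\le C\alpha\mu U(\theta)$.*

**Proof.** Fix $\xi$ and use the notation of Lemma 1 with $y=\Phi^\top\nabla\mathcal L(\theta;\xi)$. Let $W=\max_i\|\mathbf Z_i\|^2$ and $\zeta=\alpha L_\xi W/2$. Denote the scaled decrease of candidate $i$ by

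$$
p_i=\frac{\mathcal L(\theta;\xi)-\mathcal L(\theta-\alpha c_i\mathbf Z_i;\xi)}{\alpha}.
$$

Taylor's inequality gives $|c_i-u_i|\le\zeta\delta$ and $|p_i-c_iu_i|\le\zeta c_i^2$. Hence, for $0\le i\le q$,

$$
|p_i-u_i^2|\le\zeta\delta u_*+\zeta(u_*+\zeta\delta)^2.
$$

Since $J$ maximizes $p_i$, the gap $u_*^2-u_J^2$ is at most twice this quantity. With $v=c_J$, we obtain

$$
R\le2\zeta\delta u_*+2\zeta(u_*+\zeta\delta)^2+\zeta^2\delta^2
\le5\zeta\big(u_*^2+(1+\zeta)^2\delta^2\big).
$$

Put $\varkappa=L_\xi/L$, so that $\mathbb E\varkappa^2\le1$. Lemma 2(i) and the Cauchy–Schwarz inequality yield

$$
\mathbb E_{\mathbf A}R\le C\varkappa\eta\big(\mu\|y\|^2+(1+\varkappa\eta)^2\delta^2\big).
$$

Take $w_\xi=\mathbb E_{\mathbf A}[c_J\mathbf A_J]/\mu-y$. By Lemma 1, $\|w_\xi\|^2\le\mathbb E_{\mathbf A}R/\mu$. Applying Cauchy–Schwarz in $\xi$,

$$
(\mathbb E_\xi\|w_\xi\|)^2\le C\eta\,\mathbb E\varkappa\cdot\mathbb E_\xi\Big[\|y\|^2+(1+\varkappa\eta)^2\frac{\delta^2}\mu\Big]\le CU(\theta).
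$$

Finally, $\|s\|^2\le2\alpha^2W(u_*^2+\zeta^2\delta^2)$. Lemma 2(i) therefore gives $L\mathbb E\|s\|^2\le C\alpha\eta(\mu V+\eta^2\delta^2)\le C\alpha\mu U$. □

### 6.2 Convergence analysis

The Gaussian factor $\mathbf B$ is unbounded and is reused $\nu$ times. The next lemma controls the resulting growth.

**Lemma 4.** *Fix a constant $C_1$. Set $\vartheta=\alpha L(d+\nu\mu b)$ and $X=\nu\log(1+C_1\kappa(1+\eta))$. If $\vartheta\le c$, then $|e^X-1|_4\le C\vartheta$, where $c$ and $C$ depend only on $C_1$.*

**Proof.** Assume $\vartheta\le1$, and note that $\kappa\le\vartheta\lambda/(\nu b)$. On the event $\lambda\le12b$, we have $\eta\le\|\Phi\|_F^2/d+12$. Hence $X\le C\vartheta(1+\|\Phi\|_F^2/d)$ on this event.

For arbitrary $\lambda$, the inequality $\|\Phi\|_F^2\le b^2\lambda$ gives $\eta\le2b^2\kappa$. It follows that

$$1+C_1\kappa(1+\eta)\le(1+C\vartheta\lambda/\nu)^2,$$

and so $X\le C\vartheta\lambda$. In both cases,

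$$
X\le C\vartheta Y,\qquad Y=1+\|\Phi\|_F^2/d+\lambda\mathbf 1\{\lambda>12b\}.
$$

The variable $\|\Phi\|_F^2/d$ is a convex combination of $\chi_1^2$ variables, so $\mathbb Ee^{\|\Phi\|_F^2/(4d)}\le\sqrt2$. By Lemma 2(ii),

$$\mathbb E[e^{\lambda/8}\mathbf 1\{\lambda>12b\}]\le e^{-3b/2}\,\mathbb Ee^{\lambda/4}\le1.$$

Thus $\mathbb Ee^{Y/16}\le C$. The claim follows from $e^X-1\le C\vartheta Ye^{C\vartheta Y}$. □

**Proof of Theorem 1.** Consider one refresh period and relabel its iterates $\theta_0,\dots,\theta_\nu$. Condition on $\theta_0$, which is independent of $\mathbf B$. Write $\gamma=\nabla\mathcal L(\theta_0)$ and $U_0=U(\theta_0)$, and let $\mathbb E'$ denote expectation with $\mathbf B$ also fixed. Define

$$
x_t=\lambda L^2\,\mathbb E'\|\theta_t-\theta_0\|^2,\qquad
y_t=\mathbb E'\|\Phi^\top\nabla\mathcal L(\theta_t)\|^2,\qquad
Q=\|\Phi^\top\gamma\|^2+U_0.
$$

Smoothness implies

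$$
\tfrac12\|\Phi^\top\gamma\|^2-x_t\le y_t\le2\|\Phi^\top\gamma\|^2+2x_t,\qquad
\mathbb E'U(\theta_t)\le2U_0+2\eta x_t.\tag{3}
$$

We first bound the displacement. Expand $\|\theta_t-\theta_0+s_t\|^2$ and apply Lemma 3. After multiplication by $\lambda L^2$, the cross term is at most $2\kappa\sqrt{x_t}\,(2y_t+C\mathbb E'U(\theta_t))^{1/2}$. The square term is at most $C\kappa\mathbb E'U(\theta_t)$. By (3), there is a universal $C_1$ such that

$$
x_{t+1}\le x_t+C_1\kappa(1+\eta)(x_t+Q).
$$

Since $x_0=0$, we get $x_t\le(e^X-1)Q$ for $t\le\nu$.

Next, the descent inequality for $\mathcal L$, Lemma 3 and Young's inequality give

$$
\mathbb E'\mathcal L(\theta_{t+1})\le\mathbb E'\mathcal L(\theta_t)-\frac{\alpha\mu}{2}y_t+C\alpha\mu\,\mathbb E'U(\theta_t).
$$

Summing over the period and using (3),

$$
\frac{\mathbb E'\mathcal L(\theta_\nu)-\mathcal L(\theta_0)}{\alpha\mu\nu}
\le-\frac14\|\Phi^\top\gamma\|^2+CU_0+C(1+\eta)(e^X-1)Q.\tag{4}
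$$

We now average over $\mathbf B$. Both $\|\Phi^\top\gamma\|^2$ and $V(\theta_0)$ are nonnegative quadratic forms in $\mathbf B$. The first has mean $\|\gamma\|^2$, and the second has mean at most $\|\gamma\|^2+\sigma^2$. Since $\alpha LD\le\vartheta\le\bar c$, Lemmas 2 and 4 and Hölder's inequality give

$$
|U_0|_2\le C\alpha LD\big(\|\gamma\|^2+\sigma^2+\delta^2/\mu\big),\qquad
|(1+\eta)(e^X-1)|_2\le C\vartheta.
$$

The mean of the right side of (4) is therefore at most

$$
-\big(\tfrac14-C\vartheta\big)\|\gamma\|^2+C\alpha LD(\sigma^2+\delta^2/\mu).
$$

Choose $\bar c$ so that $C\bar c\le1/8$. Summing over the $K$ periods proves (1). Substituting the stated $\alpha$ and $\epsilon$ gives $G_K\le C\mathcal R_T$. □

**Remark 1 (Averaging).** Consider instead $s=-\alpha\sum_{i=1}^qc_i\mathbf Z_i$, and replace $\mu$ by $q$ in all definitions. Then $\mathbb E_{\mathbf A}s=-\alpha q\Phi(y+w_\xi)$, with

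$$\|w_\xi\|^2\le\mathbb E_{\mathbf A}(c_1-u_1)^2\le C\varkappa^2\eta^2\delta^2.$$

Also,

$$
\mathbb E_{\mathbf A}\Big\|\sum_iu_i\mathbf Z_i\Big\|^2\le2qS\|y\|^2,\qquad
\mathbb E_{\mathbf A}\Big\|\sum_i(c_i-u_i)\mathbf Z_i\Big\|^2\le Cq^2S\varkappa^2\eta^2\delta^2.
$$

Thus Lemma 3 holds with $q\delta$ in place of $\delta$. The preceding proof then gives Theorem 1 with $\mu=q$ and with $q\epsilon$ in place of $\epsilon$.

### 6.3 Lower bound

As in lower bounds for SGD [7], we use quadratic instances. For $0<L_0\le L$, take

$$
\mathcal L(\theta;\xi)=\frac{L_0}{2}\|\theta\|^2+\langle\xi,\theta\rangle,\qquad
\xi\sim\mathcal N(0,\sigma^2I_d/d),\qquad \frac{L_0}2\|\theta_0\|^2=\Delta.\tag{5}
$$

Assumption 1 holds, and the finite differences are exact. Set $z_k=\mathbb E\|\theta_{k\nu}\|^2$, so that $G_K=L_0^2K^{-1}\sum_{k<K}z_k$.

**Lemma 5.** *On (5), we have $z_{k+1}\ge(1-\omega)z_k+H$, where $H\ge0$ and*

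$$
\omega=\min\{1/b,\ \nu\mu/d,\ 2\alpha L_0\mu\nu\}.
$$

*Moreover, there is a universal $\bar c_1\in(0,1/4]$ such that $\alpha L_0D\le\bar c_1$ implies*

$$
H\ge c\,\frac{\alpha D\sigma^2}{L_0}\,\omega_0,\qquad \omega_0:=\min\{1/b,\ 2\alpha L_0\mu\nu\}.
$$

**Proof.** Fix $B$. The map $P=\Phi/\|B\|$ is an isometry, and only $x=P^\top\theta$ changes during the period. Put $\tilde\alpha=\alpha\|B\|^2$ and $g=L_0x+P^\top\xi$. The step in $x$ is $-\tilde\alpha\langle g,\mathbf A_J\rangle\mathbf A_J$, where $J$ maximizes

$$
\langle g,\mathbf A_i\rangle^2\big(1-\tilde\alpha L_0\|\mathbf A_i\|^2/2\big).\tag{6}
$$

This rule is invariant under scaling of $g$ and under simultaneous orthogonal transformations of $g$ and the $\mathbf A_i$. Given $g$, the step therefore has mean $-\kappa_1g$ and mean square $\kappa_2\|g\|^2$, where

$$
\kappa_1=\tilde\alpha\,\mathbb EA_{J,1}^2,\qquad \kappa_2=\tilde\alpha^2\,\mathbb E\big[A_{J,1}^2\|\mathbf A_J\|^2\big].
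$$

Here $A_{i,1}$ is the first coordinate of $\mathbf A_i$, and $J$ is computed with $g=e_1$. Since $\mathbb E\|P^\top\xi\|^2=\sigma^2/b$, the next point $x^+$ satisfies

$$
\mathbb E\|x^+\|^2=\varrho\|x\|^2+\kappa_2\sigma^2/b,
$$

where

$$
\varrho=1-2L_0\kappa_1+L_0^2\kappa_2=\mathbb E\|e_1-\tilde\alpha L_0A_{J,1}\mathbf A_J\|^2\ge0.
$$

The first expression for $\varrho$ gives $1-\varrho\le2\tilde\alpha L_0\mu$. In the second, we bound the norm below by the distance from $e_1$ to the line through $\mathbf A_J$. This gives

$$
1-\varrho\le\mathbb E\max_{i\ge1}\frac{A_{i,1}^2}{\|\mathbf A_i\|^2}\le\frac\mu a.
$$

The last step is Jensen's inequality applied to the lengths $\|\mathbf A_i\|^2$, which have mean $a$ and are independent of the directions.

The numbers $\varrho$ and $\kappa_2$ depend on $B$ only through $\|B\|$, and $\mathbb E[\|P^\top\theta\|^2\mid\|B\|]=\|\theta\|^2/b$ for fixed $\theta$. Iterating over one period yields

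$$
z_{k+1}=\Big(1-\frac{\mathbb E[1-\varrho^\nu]}b\Big)z_k+H,\qquad
H=\frac{\sigma^2}b\,\mathbb E\Big[\kappa_2\sum_{j<\nu}\varrho^j\Big].
$$

The first claim follows from $1-\varrho^\nu\le\min\{1,\nu(1-\varrho)\}$ and $\mathbb E\tilde\alpha=\alpha b$.

To bound $H$ below, consider three events.

- By Lemma 2(i) and the Paley–Zygmund inequality, $\max_iA_{i,1}^2\ge\mu/2$ with probability at least a universal $p_0>0$.
- By Lemma 2(i) and Markov's inequality, $\max_i\|\mathbf A_i\|^2\le C_2(a+\mu)$ with probability at least $1-p_0/4$, for a universal $C_2\ge2$.
- If $\mu\le a$, then $q\le e^{Ca}$. The Chernoff bound $\mathbb P(\chi_a^2\le ua)\le(eu)^{a/2}$, valid for $0<u<1$, shows that $\min_{i\ge1}\|\mathbf A_i\|^2\ge ca$ with probability at least $1-p_0/4$.

Set $\bar c_1=1/(2C_2)$ and suppose that $b/2\le\|B\|^2\le2b$. This has probability at least $c$. On the intersection of the applicable events above, the second factor in (6) lies in $[1/2,1]$ for every $i$, because $D=b(a+\mu)$. Consequently $A_{J,1}^2\ge\mu/4$.

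On the same intersection, $\|\mathbf A_J\|^2\ge c(a+\mu)$. This follows from the third event if $\mu\le a$, and from $A_{J,1}^2\ge\mu/4$ otherwise. Hence

$$
\kappa_2\ge c\alpha^2\mu bD,\qquad \varrho\ge1-4\alpha L_0\mu b\ge0.
$$

We conclude with the elementary inequality

$$
\sum_{j<n}(1-u)^j\ge\tfrac12\min\{n,1/u\},\qquad 0<u\le1,\tag{7}
$$

applied with $n=\nu$ and $u=4\alpha L_0\mu b$. □

**Proof of Theorem 2.** Take $L_0=L$ and no noise in (5). Then $K\omega=T/T_0$ and $L^2z_0=2L\Delta$. Lemma 5 and (7) prove (i).

If $T\le2T_0$, then (i) implies (ii). Suppose that $T>2T_0$, so $K\ge3$. Take $L_0=\min\{L,\bar c_1/(\alpha D)\}$ and noise variance $\sigma^2$. Since $\omega\le\omega_0\le1$, Lemma 5 gives

$$
z_k\ge c\,\frac{\alpha D\sigma^2}{L_0}\big(1-(1-\omega_0)^k\big).
$$

The definition of $T_0$ implies

$$
T_0\ge\frac{D}{2\mu}\max\Big\{1,\frac1{\alpha LD}\Big\}.\tag{8}
$$

Therefore $K\omega_0=\min\{T/(\nu b),2\alpha L_0\mu T\}\ge c$. Averaging over $K/2\le k<K$, we obtain

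$$
G_K\ge c\sigma^2\min\{1,\alpha LD\}
$$

on this instance. The noiseless instance has $G_K\ge L\Delta T_0/T$. By (8), the product of these two lower bounds is at least $cL\Delta\sigma^2D/(\mu T)$. One of them thus exceeds a constant times the first term of $\mathcal R_T$. The noiseless bound is also at least half of the second term. This proves (ii). □

### 6.4 Analysis of the history test

Throughout this section, Assumptions 1 and 2 hold. Define

$$
\Gamma(\theta,\tau)=\mathbb E_\xi\big[\nabla\mathcal L(\theta;\xi)\mathbf 1\{\mathcal L(\theta;\xi)\le\tau\}\big].
$$

The indicators at $(\theta,\tau)$ and $(\theta',\tau')$ differ only if $|\mathcal L(\theta;\xi)-\tau|\le M\|\theta-\theta'\|+|\tau-\tau'|$. The density bound therefore gives

$$
\|\Gamma(\theta,\tau)-\Gamma(\theta',\tau')\|\le2\hat L\big(\|\theta-\theta'\|+|\tau-\tau'|/M\big).\tag{9}
$$

If both thresholds are infinite, we read $|\tau-\tau'|$ as zero.

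Ties between independent batch losses have probability zero. By dominated convergence and symmetry,

$$
\nabla\mathcal L_h(\theta)=\frac{h+1}{h}\,\mathbb E\,\Gamma\Big(\theta,\max_{1\le j\le h}\mathcal L(\theta;\xi^j)\Big).\tag{10}
$$

In all three cases of Theorem 3, it follows that $\nabla\phi$ is $8\hat L$-Lipschitz. The definition of $\phi$ also gives $0\le\phi\le\mathcal L$ and $\|\nabla\phi\|\le M$.

**Proof of Theorem 3.** Put $\bar\eta=\alpha\hat LD$, which tends to zero as $T\to\infty$. The notation $O(\cdot)$ may hide problem constants, $q$, $\nu$, $\alpha_0$ and, in cases (a) and (b), $h$. It is uniform in $t$ and $T$. Let $\mathbb E_t$ condition on all earlier iterations and on $\Phi_t$.

*Step 1: size of the steps.* Write $W_t=\max_i\|\mathbf Z_i\|^2$. Since $|c_i|\le M\|\mathbf Z_i\|$, we have $\|s_t\|\le\alpha MW_t$. Thus $|s_t|_r=O(\alpha)$ for each fixed $r$.

Let $t'$ be the latest refresh time. The map $\Phi_t$ is independent of $(\theta_{t'},\xi_t)$. Lemma 2(ii) and smoothness give

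$$
|\Phi_t^\top\nabla\mathcal L(\theta_t;\xi_t)|_8\le|\Phi_t^\top\nabla\mathcal L(\theta_{t'};\xi_t)|_8+O(\alpha)\le CM
$$

for large $T$. Using $|c_J|\le u_*+\epsilon LW_t/2$, $\delta\le M$ and Lemma 2, we obtain

$$
|s_t|_4\le C\alpha M\sqrt{\mu D},\qquad \mathbb EU(\theta_t)\le C\bar\eta M^2.
$$

Since $\mu b\le D$, Hölder's inequality yields, for $n\le t$,

$$
\hat L\,\Big|\,\|\Phi_t\|_{\rm op}\sum_{j=1}^n\|s_{t-j}\|\,\Big|_2\le Cn\bar\eta M.\tag{11}
$$

*Step 2: the conditional mean.* Suppose first that the test uses $\mathcal L(\theta_t;\xi_t)$ in place of $\ell_t$. Its outcome is then independent of the new $\mathbf A_i$. Lemma 3 gives

$$
\mathbb E_t[\theta_{t+1}-\theta_t]=-\alpha\mu\Phi_t\big(\Phi_t^\top\Gamma(\theta_t,\tau_t)+w_t\big),\qquad |w_t|_2^2\le C\bar\eta M^2.\tag{12}
$$

The actual test has a different outcome only if $|\mathcal L(\theta_t;\xi_t)-\tau_t|\le\alpha M^2W_t$. Given the past, $\Phi_t$ and the $\mathbf A_i$, this has probability at most $2\rho\alpha M^2W_t$. Also $\|c_J\mathbf A_J\|\le M\sqrt{W_t}\max_i\|\mathbf A_i\|$, a bound that does not involve $\xi_t$. The discrepancy therefore adds $O(\alpha)$ to $|w_t|_2$, and (12) holds for the actual test when $T$ is large.

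*Step 3: freezing the history.* Let $\nu\le n\le t$. Let $\tau$ be either $+\infty$ or a function of $\ell_0,\dots,\ell_{t-1}$ that is $1$-Lipschitz in the maximum norm. Both history rules have this form. Define $\tau^{[n]}$ by replacing $\ell_{t-j}$ with $\mathcal L(\theta_{t-n};\xi_{t-j})$ for $1\le j\le n$.

Each replacement changes a loss by at most $M\sum_{j=1}^n\|s_{t-j}\|$. By (9) and (11),

$$
\big|\Phi_t^\top\big(\Gamma(\theta_t,\tau)-\Gamma(\theta_{t-n},\tau^{[n]})\big)\big|_2\le Cn\bar\eta M.\tag{13}
$$

Because $n\ge\nu$, the map $\Phi_t$ is independent of $(\theta_{t-n},\tau^{[n]})$. Given the iterations before $t-n$, the $n$ replacement losses are independent with a common continuous law.

Define $\tau_t'=\tau_t$ in case (a), $\tau_t'=\ell_{t-1}$ in case (b), and $\tau_t'=+\infty$ in case (c). We claim that

$$
\big|\Phi_t^\top\big(\Gamma(\theta_t,\tau_t)-\Gamma(\theta_t,\tau_t')\big)\big|_2\le CM\sqrt{\bar h\bar\eta}\tag{14}
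$$

once $t$ exceeds a time of order $T^{1/4}$. There is nothing to prove in case (a), or in case (b) with $h=1$.

In the remaining cases, apply (13) to both thresholds. The two frozen values of $\Gamma$ differ by at most $Mp$, where $p$ is the mass that the law of $\mathcal L(\theta_{t-n};\xi)$ places between the frozen thresholds. Their difference is independent of $\Phi_t$, so applying $\Phi_t^\top$ preserves its mean square.

- In case (b), $p$ is at most the $(h-1)$-th smallest of $n-1$ independent uniform variables on $[0,1]$. Hence $\mathbb Ep^2\le h^2/n^2$. Take $n=\lceil\sqrt{h/\bar\eta}\rceil$.
- In case (c), take $n=\lceil\bar\eta^{-1/2}\rceil\le h$. Then $p$ is at most one minus the largest of $n$ independent uniform variables. Hence $\mathbb Ep^2\le2/n^2$.

In each case, $n\ge\nu$ for large $T$, and $CM(n\bar\eta+|p|_2)\le CM\sqrt{\bar h\bar\eta}$. This proves (14).

Now freeze $\tau_t'$ at lag $\bar h$, and set $\bar\Gamma_t=\Gamma(\theta_{t-\bar h},(\tau_t')^{[\bar h]})$. For large $T$ we have $\bar h\bar\eta\le1$. Combining (12), (13) and (14), for all $t\ge t_0$ with $t_0=O(T^{1/4})$,

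$$
\mathbb E_t[\theta_{t+1}-\theta_t]=-\alpha\mu\Phi_t(\Phi_t^\top\bar\Gamma_t+v_t),\qquad |v_t|_2^2\le C\bar h\bar\eta M^2.
$$

Write $\gamma_t=\nabla\phi(\theta_{t-\bar h})$. By (10), $\mathbb E[\bar\Gamma_t\mid\theta_{t-\bar h}]=\pi\gamma_t$, where $\pi$ equals $h/(h+1)$, $1/2$ and $1$ in cases (a), (b) and (c), respectively.

*Step 4: descent.* The map $\Phi_t$ is independent of $(\gamma_t,\bar\Gamma_t)$, and $\pi\ge1/2$. Therefore

$$
\mathbb E\langle\Phi_t^\top\gamma_t,\Phi_t^\top\bar\Gamma_t+v_t\rangle\ge\tfrac14\mathbb E\|\gamma_t\|^2-\mathbb E\|v_t\|^2.
$$

Replacing $\gamma_t$ on the left by $\nabla\phi(\theta_t)$ costs at most $C\bar h\bar\eta M^2$. This follows from (11), the smoothness of $\phi$ and $|\Phi_t^\top\bar\Gamma_t+v_t|_2\le CM$. Step 1 also gives $\hat L\mathbb E\|s_t\|^2\le C\alpha\mu\bar\eta M^2$. The descent inequality for $\phi$ now yields

$$
\mathbb E\phi(\theta_{t+1})\le\mathbb E\phi(\theta_t)-\frac{\alpha\mu}4\mathbb E\|\nabla\phi(\theta_{t-\bar h})\|^2+C\alpha\mu\bar h\bar\eta M^2.
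$$

Sum over $t_0\le t<T$ and divide by $\alpha\mu T/4$. We have $\phi\ge0$ and $\mathbb E\phi(\theta_{t_0})\le\mathcal L(\theta_0)+O(\alpha t_0)$. This last error and the $t_0$ omitted indices contribute $O(t_0/T)=O(T^{-3/4})$. For large $T$, that is smaller than $\bar\eta M^2$, which proves (2). □

**Proof of Corollary 1.** It suffices to treat case (a), since case (b) follows by using $\mathcal L_1$ in the same argument. For fixed $\theta$, let $p$ be the distribution function of the batch loss evaluated at $\mathcal L(\theta;\xi)$. It is uniform on $[0,1]$. Define

$$
\chi(p)=\frac{(h+1)p^h-1}{h}.
$$

This function is increasing, with $|\chi|\le1$, $\mathbb E\chi(p)=0$ and $\mathbb E\chi(p)^2=1/(2h+1)$. Equation (10) becomes

$$
\nabla\mathcal L(\theta)-\nabla\mathcal L_h(\theta)=\mathbb E\big[\chi(p)\big(\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\big)\big].\tag{15}
$$

By Cauchy–Schwarz, as in the bound on expected maxima of Hartley and David [9], its norm is at most $\sigma_h:=\sigma/\sqrt{2h+1}$. Theorem 3 and Minkowski's inequality give the upper bound.

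For equality, let $x$ be one coordinate of $\theta$, and let $\xi$ be uniform on $[0,1]$. Let $\psi$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Set

$$
\mathcal L(\theta;\xi)=\xi+\sigma\sqrt{2h+1}\,\big(2\psi(x)+2+\chi(\xi)\psi(x+2)\big).
$$

This loss is nonnegative, because $\psi(x+2)\le\psi(x)+2$. Its gradient is bounded and Lipschitz, with variance at most $\sigma^2$. Its derivative in $\xi$ is at least one, so its density is at most one and $p=\xi$. Both assumptions hold.

For $x\ge-1$, we have $\psi'(x+2)=1$, and (15) has norm exactly $\sigma_h$. For $x<-1$, we have $\|\nabla\mathcal L\|=2\sigma\sqrt{2h+1}\ge\sigma_h$. Thus, at every point,

$$
\|\nabla\mathcal L(\theta)\|\ge\sigma_h-\|\nabla\mathcal L_h(\theta)\|.
$$

Theorem 3 and Minkowski's inequality give the matching lower limit $\sigma_h^2$. □

## References

[1] N. Allaire, S. Le Digabel, D. Orban, and V. Partovi Nia. Zeroth-order Kronecker optimization for pretraining language models. Les Cahiers du GERAD G–2025–44, revised September 2025.

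[2] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[3] S. Boucherouite, G. Malinovsky, P. Richtárik, and E. H. Bergou. Minibatch stochastic three points method for unconstrained smooth minimization. AAAI, 2024. arXiv:2209.07883.

[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16:605–611, 1965.

[5] E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, and M. Jaggi. Stochastic optimization with random search, 2025. arXiv:2510.15610.

[6] Y. Chen, Y. Zhang, L. Cao, K. Yuan, and Z. Wen. Enhancing zeroth-order fine-tuning for language models with low-rank structures. ICLR, 2025. arXiv:2410.07698.

[7] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[8] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

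[9] H. O. Hartley and H. A. David. Universal bounds for mean range and extreme observation. *Annals of Mathematical Statistics*, 25:85–99, 1954.

[10] F. Jin et al. Prior-informed zeroth-order optimization with adaptive direction alignment for memory-efficient LLM fine-tuning. Preprint, 2026.

[11] K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. AISTATS, 2020. arXiv:1907.04371.

[12] L. Leconte, A. Dieuleveut, E. Oyallon, E. Moulines, and G. Pagès. DoStoVoQ: Doubly stochastic Voronoi vector quantization SGD for federated learning. Preprint, 2021.

[13] S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. NeurIPS, 2023. arXiv:2305.17333.

[14] V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. AISTATS, 2020. arXiv:2001.03316.

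[15] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization, 2026. arXiv:2610.19652.

[16] H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithm on stochastic smooth functions, 2025. arXiv:2512.19104.
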